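\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\qed}{\hfill\rule{2mm}{2mm}\medskip}
\newcommand{\step}[1]{\medskip\noindent\emph{\underline{#1}}:}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{A Tur\'an Theorem for Fractional Graph Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how small the $\gamma$-fractional capacity of a graph with average degree at most $d$ can be. For fixed $0<\gamma<1$ and $d\to\infty$, we show that the least capacity per vertex is $(c(\gamma)+o(1))d^{-\gamma}$. The constant equals $\left(\frac{2\gamma}{1+\gamma}\right)^{\gamma}$ if $\gamma$ is irrational. If $\gamma$ is rational, then it is strictly larger and is given by a one-dimensional variational problem. In both cases the bound is asymptotically attained by disjoint cliques of unequal sizes, and not by the equal cliques of Tur\'an's theorem. For the rational case we prove a Caro--Wei type bound for truncated strong powers, which is asymptotically sharp for fixed length and large minimum degree. Finally, for $\gamma=\frac1r$ and $\gamma=1-\frac1r$ with $r\geq2$ an integer, we solve the problem exactly for every $d$.

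\vspace{0.1in}\noindent\textbf{Key words:} Fractional graph capacity, Tur\'an's theorem, Caro--Wei bound, probabilistic method.
\end{abstract}

\section{Introduction}\label{intro}
Tur\'an's theorem~\cite{turan} says that among graphs with a given number of vertices and edges, a disjoint union of nearly equal cliques has the smallest independence number. The same graphs therefore have the smallest Shannon capacity~\cite{shannon}. In other words, they are the worst channels with a given number of confusable pairs of symbols.

In this paper we look for the worst channels when only a fraction $\gamma$ of the symbols in a codeword may be corrupted. The two subsections below describe our main tool and our answer.

\subsection*{Stable Sets in Truncated Powers}
The truncated power $G(r,k)$ is obtained from the $r^{th}$ strong power of a graph $G$ by keeping only the edges between words that differ in at most $k$ entries. These graphs were studied by Dalai and Polyanskiy~\cite{dp} for cycles. Cullina, Dalai and Polyanskiy~\cite{cdp} treated general graphs and obtained a Gilbert--Varshamov bound in terms of the fractional chromatic number. When $G$ is a disjoint union of cliques, stable sets of $G(r,k)$ are unions of codes over mixed alphabets, for which see~\cite{sid,yeh}.

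The Caro--Wei bound~\cite{caro,wei}, applied directly to $G(r,k)$, charges a word for its neighbours along all $\binom rk$ sets of $k$ coordinates. In Section~\ref{sec_cw}, we show that for fixed $r$ and large degrees it is enough to charge the word for the single most expensive set. The closest result we know is due to Kelly, K\"uhn and Osthus~\cite{kko}. They show that a union of nearly disjoint graphs of maximum degree $D$, with each vertex in a bounded number of them, has chromatic number at most $(1+o(1))D$. That bound involves only the maximum degree, whereas our problem requires weights that vary from word to word.

\subsection*{Minimum Fractional Capacity}
Ganesan~\cite{gan} used truncated powers to define the fractional capacity $\Theta_\gamma(G)$. For a connected graph with $n$ vertices and average degree $d$, he proved that
\begin{equation}\label{gan_bd}
\Theta_\gamma(G)\geq 2^{-H(\gamma)}\cdot\frac{n}{d^{\gamma}}\qquad\text{for }0<\gamma<\frac{d}{d+1},
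\end{equation}
where $H$ is the binary entropy function. He also observed that his estimate for $\gamma=1$ is Tur\'an's bound $\frac{n}{d+1}$. To our knowledge, (\ref{gan_bd}) is the best published bound in terms of the average degree, and the corresponding extremal problem has not been considered.

For large $d$, equal cliques have fractional capacity $(1+o(1))nd^{-\gamma}$, and so one might expect the correct constant in~(\ref{gan_bd}) to be $1$. In Section~\ref{sec_min}, we determine the correct constant as $d\to\infty$ for each fixed $0<\gamma<1$. It lies strictly between $2^{-H(\gamma)}$ and $1$, and its form depends on whether $\gamma$ is rational. We also determine the constant for the long codeword version of the capacity studied in~\cite{cdp}. For example, at $\gamma=\frac12$ the constant $\frac12$ in~(\ref{gan_bd}) becomes $\sqrt{8/9}$ for the fractional capacity and $\sqrt{2/3}$ for long codewords.

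The rest of the paper has three parts. Section~\ref{sec_cw} contains the degree sequence bound and Section~\ref{sec_min} contains our main result on the minimum fractional capacity. In Section~\ref{sec_exact}, we obtain exact values for $\gamma=\frac1r$ and $\gamma=1-\frac1r$.

\section{Stable Sets in Truncated Powers}\label{sec_cw}
Throughout, $G=(V,E)$ is a finite simple graph with $\#V=n$ vertices. We write $\deg(v)$ for the degree of $v$ and $\alpha(G)$ for the maximum size of a stable set. Elements of $V^r$ are called words. For integers $1\leq k\leq r$, the graph $G(r,k)$ has vertex set $V^r$. Distinct words $\bx=(x_1,\ldots,x_r)$ and $\by=(y_1,\ldots,y_r)$ are adjacent if they differ in at most $k$ entries and $x_iy_i\in E$ whenever $x_i\neq y_i$.

For positive numbers $z_1,\ldots,z_r$ we let
\begin{equation}\label{w_def}
w_k(z_1,\ldots,z_r):=\min_{T\subseteq\{1,\ldots,r\},\ \#T=k}\ \prod_{i\in T}\frac1{z_i}
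\end{equation}
be the reciprocal of the product of the $k$ largest among them. Given a positive function $D$ on $V$, the \emph{weight} of a word $\bx$ is $w(\bx):=w_k(D(x_1),\ldots,D(x_r))$.

\begin{theorem}\label{thm_cw}
Let $1\leq k\leq r$ be integers.

\noindent $(a)$ For every $\epsilon>0$ there is a constant $D_0=D_0(r,k,\epsilon)\geq1$ such that, for every graph $G$ and every function $D$ satisfying $D(v)\geq\max(\deg(v),D_0)$ for all $v$,
\begin{equation}\label{cw_low}
\alpha(G(r,k))\geq(1-\epsilon)\sum_{\bx\in V^r}w(\bx).
\end{equation}
$(b)$ If $G$ is a disjoint union of cliques and $D(v)=\deg(v)+1$, then $\alpha(G(r,k))\leq\sum_{\bx\in V^r}w(\bx)$.
\end{theorem}

\step{Remark 1} Fix $r$ and consider a degree sequence with large minimum degree that is realized by a disjoint union of cliques. By Theorem~\ref{thm_cw}, this union minimizes $\alpha(G(r,k))$ among all graphs with that degree sequence, up to a factor $1+o(1)$.

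\step{Remark 2} Part~$(b)$ is the Singleton bound for mixed alphabets~\cite{sid}. For part~$(a)$ we pass to a sparse tree-like sample and then select words with probabilities that compensate for the chance of being blocked. We take this plan from work on online matchings; see~\cite{klsst}. What is particular to our setting is the order in which words are processed and the proof that the sample is tree-like.

\subsection*{Proof of Theorem~\ref{thm_cw}}
For part~$(b)$, consider a product $A_1\times\cdots\times A_r$ of components of $G$ and a set $T$ of $k$ coordinates. Two words of a stable set that lie in this product cannot agree outside $T$. Hence the product contains at most $\prod_{i\notin T}\#A_i$ such words. For the best $T$ this number is the total weight of the product, and summing over products proves~$(b)$.

For part~$(a)$ we use the following lemma.

\begin{lemma}\label{lem_sel}
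Let $b\geq1$ be an integer, $0<\eta<1$ and $M\geq\eta^{-b}$. Let $F$ be a finite acyclic directed graph in which every arc has one of $b$ types. Suppose that at most $M$ arcs of each type leave any vertex. Suppose also that two directed paths leaving a vertex by arcs of different types never end at the same vertex. Then $F$ has a stable set containing at least a fraction $\frac{1-\eta}{M}$ of its vertices.
\end{lemma}

\noindent\emph{Proof}: Let $\rho=\frac{1-\eta}{M}\leq\eta^b$ and give the vertices independent labels $\xi_x$, uniform in $[0,1]$. We process each vertex after all of its out-neighbours. Say that $x$ is \emph{free} if no out-neighbour of $x$ has been selected, and let $p_x$ be the probability of this event. We select $x$ if it is free and $\xi_x\leq\rho/p_x$. The selected vertices form a stable set.

We show by induction that $p_x\geq\rho$, so that every vertex is selected with probability exactly $\rho$. Let $A_j$ be the event that no arc of type $j$ leads from $x$ to a selected vertex. By the union bound, $\Prob(A_j)\geq1-M\rho=\eta$. The event $A_j$ depends only on the labels of vertices reached from $x$ by paths whose first arc has type $j$. These $b$ sets of vertices are disjoint, and so $p_x=\prod_j\Prob(A_j)\geq\eta^b\geq\rho$.\qed

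The rest of the proof has three steps. We first estimate the weight of the neighbours of a word. Next we draw a random sample of words and show that few of them are bad. Finally we apply Lemma~\ref{lem_sel} to the remaining words. Throughout, $b=\binom rk$ and $0<\eta<\frac15$ is a small constant.

\step{Step 1 (Weight of successors)} Let $\pi(\bx):=\prod_{i=1}^rD(x_i)$ and let $S$ be a set of coordinates with $1\leq\#S\leq k$. We say that $\by$ is a \emph{successor of $\bx$ of type $S$} if $x_iy_i\in E$ for $i\in S$, $x_i=y_i$ for $i\notin S$, and $\pi(\by)\geq e^{-\eta}\pi(\bx)$. Let ${\cal N}_S(\bx)$ be the set of these words. Extending $S$ to a set of size $k$ in~(\ref{w_def}), we get for $\by\in{\cal N}_S(\bx)$ that
\begin{equation}\label{one_wt}
w(\by)\leq D_0^{\#S-k}\prod_{i\in S}\frac1{D(y_i)}=D_0^{\#S-k}\cdot\frac{\pi(\bx)}{\pi(\by)}\prod_{i\in S}\frac1{D(x_i)}.
\end{equation}
The set ${\cal N}_S(\bx)$ has at most $\prod_{i\in S}D(x_i)$ elements. At most $D_0^{-1}\prod_{i\in S}D(x_i)$ of them have a prescribed entry in a given coordinate of $S$. Therefore, for $i\in S$ and $v\in V$,
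\begin{equation}\label{sum_wt}
\sum_{\by\in{\cal N}_S(\bx)}w(\by)\leq e^\eta D_0^{\#S-k}
\qquad\text{and}\qquad
\sum_{\by\in{\cal N}_S(\bx),\ y_i=v}w(\by)\leq\frac{e^\eta}{D_0}.
\end{equation}

\step{Step 2 (Sampling)} Let $K,m,L$ be positive integers to be chosen below, let $D_0\geq K$ and set $M:=(e^\eta+\eta)K$. We sample each word $\bx$ with probability $Kw(\bx)\leq1$. We also choose $U_{\bx}$ uniformly from $\{0,\ldots,m-1\}$ for every word, and a single shift $\sigma$ uniformly from $\{0,\ldots,L-1\}$. All these choices are independent. The \emph{level} of $\bx$ is
\[\ell(\bx):=\left\lfloor\frac m\eta\ln\pi(\bx)\right\rfloor+U_{\bx}\]
and its \emph{window} is $\lfloor(\ell(\bx)+\sigma)/L\rfloor$. For any two words we have
\begin{equation}\label{lev}
\ell(\by)-\ell(\bx)\leq\frac m\eta\ln\left(e^\eta\frac{\pi(\by)}{\pi(\bx)}\right).
\end{equation}
In particular, a neighbour $\by$ of $\bx$ in $G(r,k)$ with $\ell(\by)\geq\ell(\bx)$ is a successor of $\bx$.

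A sampled word $\bx$ is \emph{bad} if at least one of the following occurs.
\begin{itemize}
\item[$B_1$:] It has a sampled successor whose type has fewer than $k$ elements.
\item[$B_2$:] It has more than $M$ sampled successors of some one type of size $k$.
\item[$B_3$:] It has a sampled successor of the same level.
\item[$B_4$:] It has a sampled successor in a higher window.
\item[$B_5$:] There are chains of sampled words $\bx=\by^0,\by^1,\ldots,\by^a$ and $\bx=\bz^0,\bz^1,\ldots,\bz^{h}$, with $1\leq a,h\leq L$ and $\by^a=\bz^h$, whose words are otherwise all distinct. Each step leads to a successor whose type has size $k$, and the two first steps have different types.
\end{itemize}
All probabilities in the rest of this step are conditional on $\bx$ being sampled. From~(\ref{sum_wt}), using the union bound and (for $B_2$) Chebyshev's inequality, we get
\begin{equation}\label{b123}
\Prob(B_1)\leq\frac{2^rKe^\eta}{D_0},\qquad\Prob(B_2)\leq\frac{be^\eta}{\eta^2K},\qquad\Prob(B_3)\leq\frac{2^rKe^\eta}{m}.
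\end{equation}
If $\ell(\by)-\ell(\bx)=j>0$, then the shift $\sigma$ separates the two words with probability at most $j/L$. By~(\ref{lev}) and the inequality $\ln t\leq t$, a successor $\by$ therefore lies in a higher window with probability at most $\frac{me^\eta}{\eta L}\cdot\frac{\pi(\by)}{\pi(\bx)}$. The last ratio cancels the one in~(\ref{one_wt}), and so
\begin{equation}\label{b4}
\Prob(B_4)\leq\frac{2^rKme^\eta}{\eta L}.
\end{equation}

To estimate $\Prob(B_5)$, we list the words of the two chains in the order
\[\bx,\ \by^1,\ldots,\by^{a-1},\ \bz^1,\ldots,\bz^{h-1},\ \by^a.\]
Every word after $\bx$ is a successor of an earlier word, and we give it the type of that step. For $\by^a$ we use the step from $\by^{a-1}$. Call a word \emph{stale} if, in some coordinate belonging to its type, it agrees with an earlier word of the list. We claim that some word is stale.

Suppose not, and let $T$ and $T'$ be the types of the last steps of the first and second chain. If $i\in T\setminus T'$, then $y^a_i=z^{h-1}_i$ and $\by^a$ is stale. Thus $T=T'$, and so $\by^{a-1}$ and $\bz^{h-1}$ agree outside $T$. Now let $i$ belong to the type of a step other than the two last ones. If $i$ belongs to the type of some $\bz^j$ with $j<h$, then the largest such $j$ gives $z^{h-1}_i=z^j_i\neq y^{a-1}_i$, because $\bz^j$ is not stale. Otherwise $z^{h-1}_i=x_i$, and the largest $j<a$ such that $i$ belongs to the type of $\by^j$ gives $y^{a-1}_i=y^j_i\neq x_i$. In both cases $i\in T$. Hence every step of both chains has type $T$. This is a contradiction, since the first steps have different types.

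We now fix $a$, $h$, the types and the position of a stale word, and sum the sampling probabilities over the words of the list, starting from the last. By~(\ref{sum_wt}), each word contributes a factor of at most $Ke^\eta$. The stale word must contain one of at most $2kL$ prescribed entries and so contributes at most $2kL\cdot Ke^\eta/D_0$. Consequently
\begin{equation}\label{b5}
\Prob(B_5)\leq\frac{C}{D_0}
\end{equation}
for a constant $C$ depending only on $r,K$ and $L$.

We choose first $K\geq\eta^{-b}$, then $m$, then $L$ and finally $D_0$ so large that each of the five bounds in~(\ref{b123}), (\ref{b4}) and~(\ref{b5}) is at most $\eta$. These choices do not depend on $G$ or $D$. Taking expectations, we find an outcome in which the set ${\cal Y}$ of sampled words that are not bad satisfies $\#{\cal Y}\geq(1-5\eta)K\sum_{\bx}w(\bx)$.

\step{Step 3 (Extracting a stable set)} Let $\bx,\by\in{\cal Y}$ be adjacent in $G(r,k)$ with $\ell(\by)\geq\ell(\bx)$. Then $\by$ is a successor of $\bx$. Since $\bx$ is not bad, the type of $\by$ has size $k$, we have $\ell(\by)>\ell(\bx)$, and both words lie in the same window. Directing each such edge from $\bx$ to $\by$ gives an acyclic graph with $b$ types of arcs, in which every directed path has fewer than $L$ arcs.

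At most $M$ arcs of each type leave a vertex, because $B_2$ does not occur. Suppose two paths leave $\bx$ by arcs of different types and end at the same word. Cutting both at the first word after $\bx$ on the first path that also lies on the second, we get chains as in $B_5$, which is impossible. Lemma~\ref{lem_sel} therefore gives
\[\alpha(G(r,k))\geq\frac{(1-\eta)(1-5\eta)}{e^\eta+\eta}\sum_{\bx}w(\bx),\]
and~(\ref{cw_low}) follows by taking $\eta$ small.\qed

\section{Minimum Fractional Capacity}\label{sec_min}
We recall the two notions of capacity and then define the extremal quantities.

\begin{definition}
For $0<\gamma<1$, the fractional capacity of $G$ and its long codeword version are
\[\Theta_\gamma(G):=\sup_{j\geq1/\gamma}\alpha(G(j,\lceil\gamma j\rceil))^{1/j}\qquad\text{and}\qquad\Theta^\infty_\gamma(G):=\limsup_{j\to\infty}\alpha(G(j,\lceil\gamma j\rceil))^{1/j}.\]
We let $\tau_\gamma(d)$ and $\tau^\infty_\gamma(d)$ be the infima of $\Theta_\gamma(G)/\#V$ and $\Theta^\infty_\gamma(G)/\#V$, respectively, over all graphs $G$ with average degree at most $d$.
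\end{definition}

The quantity $\Theta_\gamma$ is from~\cite{gan}, where $\gamma j$ is treated as an integer. We round up because rounding down would contradict the upper bound $\Theta_{1/2}(K_n)\leq\sqrt n$ of~\cite{gan}, as $\alpha(K_n(3,1))=n^2$. For rational $\gamma$, our results on $\Theta_\gamma$ remain valid, with the same proofs, if the supremum is restricted to those $j$ for which $\gamma j$ is an integer. Apart from rounding, $\log\Theta^\infty_\gamma(G)$ is the rate studied in~\cite{cdp}.

Say that $u:[0,\infty)\to[0,1]$ is \emph{admissible} if it is nonincreasing and absolutely continuous, $u(0)=1$ and $\int_0^\infty u'(t)^2dt\leq1$. For integers $1\leq k<r$ we define
\[I(u):=k\binom rk\int_0^\infty t^{k-1}u(t)^{r-k}dt\qquad\text{and}\qquad J_{r,k}:=\inf_{u\text{ admissible}}I(u).\]

\begin{theorem}\label{thm_main}
Fix $0<\gamma<1$ and let $c_\infty:=\left(\frac{2\gamma}{1+\gamma}\right)^\gamma$. The following hold as $d\to\infty$.

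\noindent $(a)$ We have $d^\gamma\tau^\infty_\gamma(d)\longrightarrow c_\infty$.

\noindent $(b)$ If $\gamma$ is irrational, then $d^\gamma\tau_\gamma(d)\longrightarrow c_\infty$.

\noindent $(c)$ If $\gamma=\frac kr$ in lowest terms, then $d^\gamma\tau_\gamma(d)\longrightarrow J_{r,k}^{1/r}$ and $c_\infty<J_{r,k}^{1/r}<1$. Moreover,
\begin{equation}\label{j_val}
J_{r,1}=\frac{4r}{(r+1)^2}\qquad\text{and}\qquad J_{r,r-1}=\frac12\left(\frac{2r}{2r-1}\right)^r.
\end{equation}
In each case the limit is unchanged if the infimum is taken only over disjoint unions of cliques.
\end{theorem}

\step{Remark 3} Since $2^{-H(\gamma)}=\gamma^\gamma(1-\gamma)^{1-\gamma}<c_\infty$, Theorem~\ref{thm_main} improves~(\ref{gan_bd}) for every fixed $\gamma$ and all large $d$. The limits are also the same for connected graphs. Indeed, any graph can be made connected while raising its average degree by less than $2$, and adding edges does not increase either capacity.

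\step{Remark 4} By~(\ref{col_bd}) below, a graph with \emph{maximum} degree at most $(1+o(1))d$ has both capacities at least $(1-o(1))nd^{-\gamma}$. All the limits in Theorem~\ref{thm_main} are less than $1$. So no regular graph, and no union of nearly equal cliques, is asymptotically extremal. The cliques that we use for parts~$(a)$ and~$(b)$ have sizes approximating a truncated power law.

\subsection*{Proof of Theorem~\ref{thm_main}}
The first two steps express the constants in terms of degree distributions. The third and fourth steps give the lower and upper bounds, and the fifth step estimates $J_{r,k}$.

Call a positive random variable \emph{simple} if it takes finitely many values, each with rational probability. For a positive random variable $Z$ with independent copies $Z_1,\ldots,Z_r$, define
\[\Phi_{r,k}(Z):=\E\,w_k(Z_1,\ldots,Z_r),\qquad g_Z(\theta):=\E\min\left(1,\frac\theta Z\right),\qquad\Psi(Z):=\sup_{\theta>0}\frac{g_Z(\theta)}{\theta^{\gamma}}.\]
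These quantities do not increase if $Z$ is increased. Multiplying $Z$ by $\lambda>0$ multiplies $\Phi_{r,k}$ by $\lambda^{-k}$ and $\Psi$ by $\lambda^{-\gamma}$.

\step{Step 1 (Distributions for short codewords)} We show that for $1\leq k<r$,
\begin{equation}\label{j_inf}
J_{r,k}=\inf\{\Phi_{r,k}(Z):Z\text{ simple},\ \E Z\leq1\}.
\end{equation}
Let $u$ be a continuous function with finitely many linear pieces that decreases strictly from $u(0)=1$ to $0$ and then stays at $0$. Pick $t$ with density $|u'|$ and put $Z=|u'(t)|$, so that $\E Z=\int(u')^2$. Let $t_1,\ldots,t_r$ be independent copies of $t$, and take $T$ in~(\ref{w_def}) to be the indices of the $k$ smallest. The factors $1/Z_i$ with $i\in T$ cancel the corresponding densities, and we get
\begin{equation}\label{phi_i}
\Phi_{r,k}(Z)\leq\binom rk\int_{[0,\infty)^k}u\left(\max_{i\leq k}t_i\right)^{r-k}dt_1\cdots dt_k=I(u).
\end{equation}
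If $u$ is convex, then this choice of $T$ is optimal and equality holds. Every simple $Z$ arises from a convex $u$: list the values $z$ of $Z$ in decreasing order, and give $u$ slope $-z$ on an interval of length $\Prob(Z=z)/z$. Thus the right side of~(\ref{j_inf}) is at least $J_{r,k}$.

Conversely, let $u$ be admissible with $I(u)<\infty$, so that $u(t)\to0$, and let $0<\delta<1$. Writing $t_+=\max(t,0)$, the function $(u-\delta)_+/(1-\delta)$ is at most $u$ and has compact support. The integral of its squared derivative is at most $(1-\delta)^{-2}$. Linear interpolation on a fine mesh does not increase this integral, and changes $I$ by at most $\delta$. Deleting the intervals on which the interpolant is a positive constant does not increase $I$. By~(\ref{phi_i}), we obtain a variable $Z$ with finitely many values such that $\E Z\leq(1-\delta)^{-2}$ and $\Phi_{r,k}(Z)\leq I(u)+\delta$. We perturb the probabilities to make them rational, rescale to mean one and let $\delta\to0$. This proves~(\ref{j_inf}).

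\step{Step 2 (Distributions for long codewords)} For every $\theta>0$ we have
\[\theta^{-k}\prod_{i=1}^r\min\left(1,\frac\theta{z_i}\right)\leq w_k(z_1,\ldots,z_r),\]
with equality when $\theta$ is the $k^{th}$ largest of the $z_i$. If $Z$ takes values in a set $A$ of size $s$, then taking expectations gives
\begin{equation}\label{sandwich}
\sup_{\theta>0}\theta^{-k}g_Z(\theta)^r\leq\Phi_{r,k}(Z)\leq s\cdot\max_{\theta\in A}\theta^{-k}g_Z(\theta)^r.
\end{equation}

Let $\theta_0:=\frac{1+\gamma}{2\gamma}$, so that $c_\infty=\theta_0^{-\gamma}$. Let $Z_*$ equal $\theta_0$ with probability $\gamma$ and satisfy $\Prob(Z_*\leq\theta)=(1-\gamma)(\theta/\theta_0)^\gamma$ for $0<\theta<\theta_0$. Then $\E Z_*=\gamma\theta_0+\frac{(1-\gamma)\gamma}{1+\gamma}\theta_0=1$. For $0<t<1$ we have
\[g_{Z_*}(t\theta_0)=(1-\gamma)t^\gamma+\gamma t+\gamma(1-\gamma)t\int_t^1y^{\gamma-2}dy=t^\gamma.\]
Thus $g_*(\theta):=g_{Z_*}(\theta)=\min(1,c_\infty\theta^\gamma)$ and $\Psi(Z_*)=c_\infty$. We round $Z_*$ up to a multiple of a small number, perturb the probabilities and rescale. For every $\epsilon>0$, this gives a simple $Z$ with
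\begin{equation}\label{good_z}
\E Z\leq1\qquad\text{and}\qquad\Psi(Z)\leq c_\infty+\epsilon.
\end{equation}

\step{Step 3 (Lower bounds)} Let $G$ have average degree at most $d$ and let $0<\epsilon<1$. If $\gamma=\frac kr$, then we apply Theorem~\ref{thm_cw}$(a)$ with $D(v)=\deg(v)+D_0$. For a uniformly random vertex $v$, the variable $D(v)/(d+D_0)$ is simple and has mean at most one. So~(\ref{j_inf}) gives
\[\Theta_\gamma(G)^r\geq\alpha(G(r,k))\geq(1-\epsilon)J_{r,k}\,n^r(d+D_0)^{-k},\]
which is the lower bound in~$(c)$.

Since $\Theta_\gamma\geq\Theta^\infty_\gamma$, it remains to prove the lower bound in~$(a)$. We use the theorem of Tsfasman, Vl\u{a}du\c{t} and Zink~\cite{tvz}: for a prime $p$ and $0<\delta<1-\frac1{p-1}$, there are linear codes over $\mathbb{F}_{p^2}$ with lengths $j\to\infty$, minimum distance at least $\delta j$ and redundancy at most $\delta+\frac1{p-1}+o(1)$.

As in~\cite{cdp}, we pull codes back through a colouring. Suppose $W\subseteq V$ is properly coloured with elements of $\mathbb{F}_{p^2}$, and let $\delta>\gamma$. Two words of $W^j$ that are adjacent in $G(j,\lceil\gamma j\rceil)$ have colour sequences at Hamming distance between $1$ and $\lceil\gamma j\rceil$. For large $j$, the words whose colour sequences lie in a given coset of the code therefore form a stable set. Choosing the best coset and letting $\delta\downarrow\gamma$, we get $\Theta^\infty_\gamma(G)\geq\#W\cdot p^{-2\gamma-2/(p-1)}$ for all large $p$. The least prime $p\geq\sqrt q$ is $(1+o(1))\sqrt q$. Hence there is an integer $q_0=q_0(\gamma,\epsilon)$ such that
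\begin{equation}\label{col_bd}
\Theta^\infty_\gamma(G)\geq(1-\epsilon)\,\#W\cdot q^{-\gamma}
\end{equation}
whenever $q\geq q_0$ and $W$ induces a $q$-colourable subgraph.

Now colour $G$ greedily with colours $1,2,\ldots$ in any order. A vertex of colour $\kappa(v)$ has at least $\kappa(v)-1$ earlier neighbours. This gives the standard chromatic sum estimate (see~\cite{team})
\begin{equation}\label{greedy}
\sum_{v\in V}(\kappa(v)-1)\leq\#E.
\end{equation}
If $n_q$ vertices have colour at most $q$, then the left side of~(\ref{greedy}) equals $\sum_{q\geq1}(n-n_q)$. Define $\theta$ by $\Theta^\infty_\gamma(G)=(1-\epsilon)n\theta^{-\gamma}$. By~(\ref{col_bd}) we have $n_q\leq n(q/\theta)^\gamma$ for $q\geq q_0$, and so
\[\frac d2\geq\sum_{q\geq q_0}\left(1-\left(\frac q\theta\right)^\gamma\right)_+\geq\int_0^\theta\left(1-\left(\frac t\theta\right)^\gamma\right)dt-q_0=\frac{\gamma\theta}{1+\gamma}-q_0.\]
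Thus $\theta\leq\theta_0(d+2q_0)$ and $\Theta^\infty_\gamma(G)\geq(1-\epsilon)c_\infty n(d+2q_0)^{-\gamma}$, as required.

\step{Step 4 (Upper bounds)} Write $k_j=\lceil\gamma j\rceil$. Let $G$ be a disjoint union of cliques, and let $Q$ be the size of the clique containing a uniformly random vertex. By Theorem~\ref{thm_cw}$(b)$,
\begin{equation}\label{cl_up}
\alpha(G(j,k_j))\leq n^j\,\Phi_{j,k_j}(Q).
\end{equation}
Every simple integer-valued $Q$ arises in this way. Given a simple $Z$ with $\E Z\leq1$ that takes $s$ values, we choose $Q=\lceil dZ\rceil$. The average degree of $G$ is then $\E Q-1\leq d$. Once $d$ is large enough that $dZ\geq1$, we get from~(\ref{sandwich}) that
\begin{equation}\label{long_up}
\Phi_{j,k_j}(Q)^{1/j}\leq\Phi_{j,k_j}(dZ)^{1/j}\leq s^{1/j}\,\Psi(Z)\,d^{-\gamma}\qquad\text{for all }j.
\end{equation}
Taking $Z$ as in~(\ref{good_z}) and letting $j\to\infty$ completes the proof of~$(a)$.

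If $j$ is fixed and $\gamma j$ is not an integer, then
\begin{equation}\label{short_up}
\Phi_{j,k_j}(Q)^{1/j}=O(d^{-k_j/j})=o(d^{-\gamma}).
\end{equation}
For irrational $\gamma$, we use~(\ref{long_up}) when $s^{1/j}\leq1+\epsilon$ and~(\ref{short_up}) for the finitely many other values of $j$. This proves~$(b)$.

Let now $\gamma=\frac kr$ in lowest terms. If $j=hr+i$ with $h\geq0$ and $1\leq i\leq r$, then $k_j=hk+k_i$. We split the coordinates into $h$ blocks of length $r$ and one block of length $i$, and choose $T$ in~(\ref{w_def}) separately in each block. This gives $\Phi_{j,k_j}\leq\Phi_{r,k}^h\Phi_{i,k_i}$. By~(\ref{cl_up}), every disjoint union of cliques therefore satisfies
\begin{equation}\label{fin_up}
\Theta_\gamma(G)\leq n\cdot\max_{1\leq i\leq r}\Phi_{i,k_i}(Q)^{1/i}.
\end{equation}
For $Q=\lceil dZ\rceil$, the terms with $i<r$ are $o(d^{-\gamma})$ by~(\ref{short_up}), and the term with $i=r$ is at most $\Phi_{r,k}(Z)^{1/r}d^{-\gamma}$. Together with~(\ref{j_inf}), this proves the limit in~$(c)$.

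\step{Step 5 (The rational constants)} To see that $J_{r,k}<1$, let $Z=1\pm\delta$ with equal probabilities. Then $\Phi_{r,k}(Z)=1-\delta\,\E Y+O(\delta^2)$, where $Y$ is the sum of the $k$ largest of $r$ independent uniform signs. The variable $Y$ is at least the sum of the first $k$ signs, and is larger with positive probability. So $\E Y>0$ and $J_{r,k}<1$.

Suppose next that $J_{r,k}\leq c_\infty^r$. Take simple variables $Z^{(j)}$ of mean at most one with $\Phi_{r,k}(Z^{(j)})\to J_{r,k}$. Let $g_j=g_{Z^{(j)}}$ and let $u_j$ be the corresponding convex functions from Step~1. By~(\ref{sandwich}), we have $g_j(\theta)\leq\min(1,(c_\infty+o(1))\theta^\gamma)$, and so $\int(g_j-g_*)_+\to0$. On the other hand, $\int_0^\infty(1-g_Z)=\frac12\E Z$ for every $Z$, and so $\int(g_j-g_*)\geq0$. Hence $g_j-g_*\to0$ in $L^1$. Since the $g_j$ are nondecreasing and $g_*$ is continuous, the convergence also holds at every $\theta>0$.

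For all $t,\theta>0$ we have $g_j(\theta)=\int_0^\infty\min(|u_j'|,\theta)\leq\theta t+u_j(t)$. For large $t$, the choice $\theta=(c_\infty/(2t))^{1/(1-\gamma)}$ gives $g_*(\theta)=2\theta t$. Therefore
\[\liminf_{j\to\infty}u_j(t)\geq\theta t=C\,t^{-k/(r-k)}\]
for a constant $C>0$. Since $\int^\infty dt/t$ diverges, Fatou's lemma gives $\Phi_{r,k}(Z^{(j)})=I(u_j)\to\infty$. This contradiction shows that $J_{r,k}>c_\infty^r$.

It remains to prove~(\ref{j_val}). Let $u$ be admissible with $I(u)<\infty$, so that $\int|u'|=1$. For $k=1$, the Cauchy--Schwarz inequality gives
\[\frac2{r+1}=\int_0^\infty u^{(r-1)/2}|u'|\leq\left(\frac{I(u)}r\right)^{1/2}.\]
Equality holds for the admissible function that solves $u'=-\frac{r+1}2u^{(r-1)/2}$. For $k=r-1$, we have $I(u)=r\int t^{r-1}|u'|$. With $t_0=\frac{2r}{2r-1}$, the same inequality gives
\[t_0^{r-1}-\frac{I(u)}r\leq\int_0^{t_0}\left(t_0^{r-1}-t^{r-1}\right)|u'|\,dt\leq\frac{2r-2}{2r-1}\,t_0^{r-1},\]
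that is, $I(u)\geq\frac12t_0^r$. Equality holds for the admissible function with $|u'(t)|=\frac{2r-1}{2r-2}\left(1-(t/t_0)^{r-1}\right)_+$.\qed

\section{Exact Values}\label{sec_exact}
For the two families of fractions in~(\ref{j_val}), explicit codes can replace Theorem~\ref{thm_cw}$(a)$, and the degrees need not be large.

\begin{theorem}\label{thm_exact}
Let $r\geq2$ be an integer.

\noindent $(a)$ For all integers $n\geq1$ and $N\geq0$, the minimum of $\Theta_{1-1/r}(G)$ over graphs with $n$ vertices and at most $N$ edges equals
\[\min\Big(\sum_i\lambda_i^r\Big)^{1/r},\]
where the minimum is over integers $\lambda_1\geq\lambda_2\geq\cdots\geq0$ with $\sum_i\lambda_i=n$ and $\sum_i(i-1)\lambda_i\leq N$.

\noindent $(b)$ For every real $d>0$,
\[\tau_{1/r}(d)=\Bigg(\sum_{q\geq1}\frac{F_q^r}{q(q+1)}\Bigg)^{1/r},\qquad\text{where }F_q=\min\Bigg(1,\left(\frac{q(q+1)}\mu\right)^{1/(r-1)}\Bigg)\]
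and $\mu>2$ is the unique number for which $\sum_{q\geq1}(1-F_q)=d$.
\end{theorem}

\step{Remark 5} Equal cliques are beaten already in small cases. With $8$ vertices and $4$ edges, a perfect matching has $\Theta_{1/2}=\sqrt{32}$. The disjoint union of a triangle, an edge and three isolated vertices has the minimum value $\sqrt{30}$. Part~$(b)$ with $\mu=8$ gives $\tau_{1/2}(1)=\sqrt{11/24}$.

\step{Remark 6} For the remaining values of $\gamma$ we have only the asymptotic answer of Theorem~\ref{thm_main}. We do not know whether unions of cliques are then extremal for every fixed $d$.

\subsection*{Proof of Theorem~\ref{thm_exact}}
\emph{Proof of part~$(a)$}: For the lower bound we use a repetition code, as in the diagonal construction for Cartesian products (see~\cite{klav}). Let $W_1,W_2,\ldots$ be the classes of a greedy colouring of $G$, relabelled so that their sizes $\lambda_i$ are nonincreasing. Relabelling does not increase $\sum(i-1)\lambda_i$, and so this sum is at most $N$ by~(\ref{greedy}). Two words in the same $W_i^r$ are nonadjacent, and words from different classes differ in all $r$ entries. Hence $\bigcup_iW_i^r$ is stable in $G(r,r-1)$ and $\Theta_{1-1/r}(G)^r\geq\sum\lambda_i^r$.

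Conversely, given $(\lambda_i)$, let $G$ be the union of cliques in which exactly $\lambda_i$ cliques have at least $i$ vertices. This graph has $n$ vertices and $\sum(i-1)\lambda_i$ edges. For $i<r$ we have $k_i=i$, and since $Q\geq1$,
\[\Phi_{i,i}(Q)^{1/i}=\Phi_{r,r}(Q)^{1/r}\leq\Phi_{r,r-1}(Q)^{1/r}.\]
By~(\ref{fin_up}), it follows that $\Theta_{1-1/r}(G)^r\leq n^r\Phi_{r,r-1}(Q)$. The right side is the sum, over all $r$-tuples of cliques, of the size of the smallest clique in the tuple. This equals $\sum\lambda_i^r$.\qed

For part~$(b)$ we need a colouring in which different vertices use palettes of different sizes. Its proof uses the decomposition of a graph by density; see~\cite{tatti}.

\begin{lemma}\label{lem_int}
For every graph $G$ there are integers $q(v)\geq1$ with $\sum_v(q(v)-1)\leq2\#E$, and intervals $A(v)=[\phi(v),\phi(v)+1/q(v))\subseteq[0,1)$, such that adjacent vertices receive disjoint intervals.
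\end{lemma}

\noindent\emph{Proof}: We partition $V$ into sets $V_1,V_2,\ldots$ as follows. Let $R_j=V_1\cup\cdots\cup V_{j-1}$. For a nonempty set $S\subseteq V\setminus R_j$, let $e_j(S)$ be the number of edges that lie inside $S$ or join $S$ to $R_j$. Choose $V_j$ to maximize $e_j(S)/\#S$, and call the maximum $\rho_j$. Then $\sum_j\rho_j\#V_j=\#E$. Also $\rho_{j+1}\leq\rho_j$, since otherwise $V_j\cup V_{j+1}$ would have been a better choice than $V_j$. Setting $q(v)=\lfloor2\rho_j\rfloor+1$ for $v\in V_j$ gives the required bound on the sum.

For a nonempty $S\subseteq V_j$, the quantities
\[\#\{\text{neighbours of }v\text{ in }S\}+2\#\{\text{neighbours of }v\text{ in }R_j\},\qquad v\in S,\]
add up to $2e_j(S)\leq2\rho_j\#S$. So for some $v\in S$ this quantity is at most $q(v)-1$. Starting with $S=V_j$, we repeatedly remove such a vertex, and then list $V_j$ in the reverse order of removal.

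We now process $V_1,V_2,\ldots$ in turn, and give $v$ one of the $q(v)$ intervals $[i/q(v),(i+1)/q(v))$. An earlier neighbour of $v$ in $V_j$ excludes one of these. A neighbour in $R_j$ has an interval of length at most $1/q(v)$, and so excludes at most two. At least one interval remains available.\qed

\noindent\emph{Proof of part~$(b)$}: If $Q$ takes positive integer values and $P_q=\Prob(Q\leq q)$, then
\begin{equation}\label{cdf}
\Phi_{i,1}(Q)=\sum_{q\geq1}\frac{P_q^i}{q(q+1)}\qquad\text{and}\qquad\E Q-1=\sum_{q\geq1}(1-P_q).
\end{equation}
Let $G$ have average degree at most $d$, and take $q(\cdot)$ and $\phi(\cdot)$ from Lemma~\ref{lem_int}. For $\omega$ uniform in $[0,1)$, let ${\cal C}$ be the set of words $\bx\in V^r$ for which the fractional part of $\omega-\sum_i\phi(x_i)$ is less than $1/\max_iq(x_i)$. If $\bx,\by\in{\cal C}$ differ only in coordinate $i$, then the fractional part of $\omega-\sum_{j\neq i}\phi(x_j)$ lies in both $A(x_i)$ and $A(y_i)$. So $x_i$ and $y_i$ are nonadjacent, and ${\cal C}$ is stable in $G(r,1)$.

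The expected size of ${\cal C}$ is $n^r\Phi_{r,1}(Q)$, where $Q=q(v)$ for a uniformly random vertex $v$, and $\E Q-1\leq d$. The number $F_q$ minimizes $\frac{t^r}{q(q+1)}+\frac r\mu(1-t)$ over $0\leq t\leq1$. Comparing with $t=P_q$ and summing over $q$, we get from~(\ref{cdf}) that $\Phi_{r,1}(Q)\geq\sum_q\frac{F_q^r}{q(q+1)}$. This is the lower bound.

For the upper bound, note that $(F_q)$ is the distribution function of a positive integer-valued variable with finitely many values and mean $d+1$. Moving an arbitrarily small mass to the value $1$, we obtain a simple variable $Q$ with $\E Q\leq d+1$. Let $G$ be a corresponding union of cliques. Here $k_i=1$ for $1\leq i\leq r$. Since $\sum_q\frac1{q(q+1)}=1$, Jensen's inequality and~(\ref{cdf}) show that $\Phi_{i,1}(Q)^{1/i}$ is nondecreasing in $i$. So~(\ref{fin_up}) gives $\Theta_{1/r}(G)\leq n\,\Phi_{r,1}(Q)^{1/r}$. Letting the moved mass tend to zero completes the proof.\qed

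\end{document}
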